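\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Sol}{\mathit{Sol}}
\newcommand{\eps}{\varepsilon}

\title{How Many Copies of a Program Does It Take to Find Diverse Answer Sets?\\
Exact Thresholds for Black-Box Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eiter, Erdem, Erdo\u{g}an and Fink gave two complete methods for finding $n$
solutions of an answer set program at pairwise distance at least $k$. One
enumerates all solutions, and the other solves $n$ copies of the program
together. Their cheaper methods use one copy and are incomplete. We study what
lies between these extremes, for Hamming distance and for methods that access
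the program only through solver calls on $r<n$ copies with arbitrary additional
constraints and preferences. For fixed $n$ and $r$ there is a sharp threshold on
the fraction of $k$ that can be guaranteed. Below it, a deterministic method
needs a number of calls that is independent of the program and of $k$. Above it,
every randomized method needs, in the worst case, as many calls as enumeration,
up to a constant factor. With one copy the threshold is the familiar greedy
factor $1/2$. We prove that with two copies it is exactly
$\sqrt2-3/4\approx0.6642$, and that its supremum over all $r<n$ is exactly
$\sqrt{37/3}-17/6\approx0.6786$. Thus a second copy improves the guarantee by
almost a third, whereas all further copies short of the $n$th improve it by less
than $2.2\%$. The same thresholds hold for the nodal distance of phylogenies and
for the action-based distance of plans.
\end{abstract}

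\section{Introduction}\label{sec:intro}

A program in Answer Set Programming (ASP) often has far more solutions than its
user can inspect. A linguist comparing phylogenies, or an agent keeping fallback
plans, may then ask for $n$ solutions that are \emph{$k$-diverse}, i.e., at
pairwise distance at least $k$. \citet{eiter13} proposed three ways of computing
such a set.

\paragraph{Enumeration}
Their Offline Method lists every solution and selects $n$ of them afterwards. It
is complete, but it runs out of memory in their planning experiments.

\paragraph{Reformulation}
Their Online Method~1 makes $n$ copies of the program, links the copies by
distance constraints, and calls the solver once. It is complete too, but the
solver receives a program about $n$ times as large.

\paragraph{Iteration}
Their Online Methods~2 and~3 work with one copy and look for one new solution at
a time. They are usually cheaper, but they can miss a diverse set that exists.

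\bigskip

This suggests a compromise. A method could solve a few copies together, call the
solver repeatedly, and revise its earlier choices. Can such a method be complete
without falling back on enumeration? If not, how much diversity does each
additional copy buy?

We answer these questions for \emph{black-box} methods, which learn about the
program only from solver calls. A call may use $r$ copies, together with any
constraints and preferences on the $r$ solutions. Unless stated otherwise,
distances are Hamming distances and $1\le r<n$ are fixed. Our contributions are
the following.

\begin{itemize}
\item We define a number $\gamma(n,r)$ (Section~\ref{sec:problems}) and prove a
lower bound for any method that guarantees distance $\gamma k$ with
$\gamma>\gamma(n,r)$. In the worst case, its number of calls is linear in the
number of solutions and exponential in the number of output atoms
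(Theorem~\ref{thm:lower}).

\item We show that the bound is tight. Every guarantee below $\gamma(n,r)$ is
achieved deterministically, with a number of calls that depends only on $n$ and
the guarantee (Theorem~\ref{thm:upper} and Section~\ref{sec:method}).

\item We prove that $\gamma(n,2)=\sqrt2-3/4$, and that
\[
\gamma_*-\frac{\gamma_*-1/2}{r}\ \le\ \gamma(n,r)\ \le\ \gamma_*,
\qquad\text{where}\quad \gamma_*=\sqrt{\frac{37}{3}}-\frac{17}{6}=0.67855\ldots
\]
(Theorem~\ref{thm:values}). In particular, a complete black-box method must
either use all $n$ copies or make as many calls as enumeration, up to a factor
depending on $n$. This remains so if we ask for only $68\%$ of the distance.

\item We transfer these thresholds to the nodal distance of phylogenies and the
action-based distance of plans (Section~\ref{sec:applications}). For similar
solutions, in contrast, $n-1$ copies and few calls give no constant guarantee
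(Proposition~\ref{prop:other}).
\end{itemize}

As far as we know, the best earlier guarantee for arbitrary solution sets, with a
number of calls independent of the instance, was the factor $1/2$ of greedy
insertion \citep{gonzalez85,ravi94}. It remains the basis of recent algorithms for
diverse satisfying assignments \citep{austrin25,goswami26}. We compare our results
with this and other work in Section~\ref{sec:related}.

\section{Answer Set Programs and Solver Calls}\label{sec:asp}

We consider ground normal programs under the answer set semantics, as in
\citet{eiter13}. A program $\mathcal P$ has $m$ designated \emph{output atoms}. A
\emph{solution} is the vector of their truth values in an answer set, and
$\Sol(\mathcal P)\subseteq\{0,1\}^m$ is the set of solutions. Every
$S\subseteq\{0,1\}^m$ is the solution set of some program: the program chooses one
member of $S$ and derives its true atoms. We write $h$ for Hamming distance and
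$[n]$ for $\{1,\dots,n\}$.

\paragraph{Calls}
An \emph{$r$-copy call} specifies a linearly ordered set $A$ of $r$-tuples of
vectors in $\{0,1\}^m$. Its answer is the first tuple of $A$ that lies in
$\Sol(\mathcal P)^r$, or ``none''. In ASP terms, we solve $r$ renamed copies of
$\mathcal P$, add constraints that describe $A$, and express the order by
preferences. A call can leave some of its copies unconstrained.

\paragraph{Methods}
An \emph{$r$-copy method} is a randomized algorithm that receives $m$, $n$ and a
positive integer $k$, and has access to $\mathcal P$ through $r$-copy calls only.
Calls may depend on earlier answers. We count calls in the worst case and, unless
stated otherwise, place no limit on other computation.

Online Method~1 is an $n$-copy method with one call. The Offline Method is a
one-copy method with $|\Sol(\mathcal P)|+1$ calls. Online Method~2 is a one-copy
method with $n$ calls, and so is Online Method~3 if we disregard the internal
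search order of the solver.

\section{Computational Problems}\label{sec:problems}

To measure how incomplete a method is, we fix $0<\gamma\le1$ and relax the problem
of finding $n$ $k$-diverse solutions.

\begin{itemize}
\item[] \textsc{$\gamma$-approximate $n$ $k$-diverse solutions}\\
Return a $\gamma k$-diverse set of $n$ solutions of $\mathcal P$, or ``fail''. The
answer ``fail'' is correct only if $\mathcal P$ has no $k$-diverse set of $n$
solutions.
\end{itemize}

A method has \emph{guarantee} $\gamma$ if it answers correctly on every input with
probability at least $2/3$. A sound and complete method has guarantee~$1$.

The best guarantee will be expressed by an extremal problem that does not mention
programs. Imagine many independent samples of a random diverse $n$-tuple. A call
can find $r$ members of one sample, but the remaining solutions have to come from
other samples. What matters is how far apart members of different samples are.

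A \emph{column} is a random vector $X\in\{0,1\}^n$ with a weight $w>0$. Given
finitely many columns $(X^a,w_a)$, let $Y^a$ be an independent copy of $X^a$. For
\emph{positions} $i,j\in[n]$, put
\[
d_{ij}=\sum_a w_a\Pr[X^a_i\ne X^a_j],\qquad
c_{ij}=\sum_a w_a\Pr[X^a_i\ne Y^a_j].
\]
The columns form a \emph{template} $T$ if $d_{ij}\ge1$ for all $i\ne j$.

The \emph{$T$-distance} of distinct pairs $(i,g),(j,g')\in[n]\times\mathbb N$ is
$d_{ij}$ if $g=g'$, and $c_{ij}$ otherwise. An \emph{$r$-selection} is a set of $n$
such pairs in which no label $g$ occurs more than $r$ times. Its pairs with a
common label form a \emph{group}. Its \emph{value} is the least $T$-distance
between two of its pairs. Let $v_r(T)$ be the largest value of an $r$-selection,
and define
\[
\gamma(n,r)=\inf_T v_r(T).
\]
This number is nondecreasing in $r$.

\begin{example}\label{ex:one}
Let $n=2$. Take one column of weight $1$ that is $01$ or $10$ with equal
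probability. Then $d_{12}=1$ and every $c_{ij}$ is $1/2$, so $v_1(T)=1/2$.
\end{example}

\begin{example}\label{ex:two}
Let $n=3$ and $q=1-1/\sqrt2$. Take the following columns.
\begin{center}
\begin{tabular}{ll}
Weight & Distribution\\ \hline
$1/\sqrt2$ & $010$ with probability $q$, otherwise $100$\\
$1/\sqrt2$ & $010$ with probability $q$, otherwise $001$\\
$3/2-\sqrt2$ & $010$ or $101$ with equal probability
\end{tabular}
\end{center}
Then $d_{12}=d_{23}=(1+q)/\sqrt2+3/2-\sqrt2=1$ and $d_{13}=\sqrt2(1-q)=1$. However,
\[
c_{12}=c_{23}=\frac{q^2+(1-q)^2+q}{\sqrt2}+\frac{3/2-\sqrt2}{2}=\sqrt2-\frac34 .
\]
The values $c_{11}=c_{33}=7/4-\sqrt2$ and $c_{22}=11/4-3/\sqrt2$ are smaller still.
\end{example}

\section{Complexity Results}\label{sec:results}

Table~\ref{tab:thresholds} shows the thresholds. All proofs are in
Appendix~\ref{sec:proofs}.

\begin{table}[ht]
\centering
\caption{Supremum of the guarantees attainable with $2^{o(m)}$ black-box calls, for
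fixed $n$.}\label{tab:thresholds}
\medskip
\begin{tabular}{l|l}
Copies per call & Threshold\\ \hline
$r=1<n$ & $1/2$\\
$r=2<n$ & $\sqrt2-3/4=0.66421\ldots$\\
$3\le r<n$ & between $\sqrt2-3/4$ and $\gamma_*$\\
limit as $r\to\infty$, with $r<n$ & $\gamma_*=\sqrt{37/3}-17/6=0.67855\ldots$\\
$r=n$ & $1$ (Online Method~1)
\end{tabular}
\end{table}

\begin{theorem}\label{thm:lower}
Let $1\le r<n$ and $\gamma>\gamma(n,r)$. There is $\alpha>0$ such that the
following holds for all sufficiently large $m$ and all integers
$1\le N\le2^{\alpha m}$. Every $r$-copy method with guarantee $\gamma$ makes at least
\[
\frac{N}{4r\binom nr}
\]
calls, for some $k$, on some program with $m$ output atoms and at most $rN+n$
solutions.
\end{theorem}

The hard programs are built from $N$ independent samples of a template. Of each
sample, $r$ random members are solutions. We may also make all $n$ members of one
hidden sample solutions. However a call is constrained, its answer is determined
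by a constant expected number of samples, so the hidden sample is hard to find.

\begin{theorem}\label{thm:upper}
Let $1\le r<n$ and $0<\delta<1/2$. There is a deterministic $r$-copy method with
guarantee $\gamma(n,r)-\delta$ that makes $n^{O(n/\delta^2)}$ calls. Its calls use
only linear inequalities on single solutions and lower bounds on distances between
solutions, and no preferences. For fixed $n$ and $\delta$, it runs in time
polynomial in $m$ apart from the calls.
\end{theorem}

We describe this method in Section~\ref{sec:method}. Theorems~\ref{thm:lower}
and~\ref{thm:upper} show that $\gamma(n,r)$ is the threshold. It remains to
compute it.

\begin{theorem}\label{thm:values}
For all $1\le r<n$,
\[
\gamma_*-\frac{\gamma_*-1/2}{r}\le\gamma(n,r)\le\gamma_* .
\]
Moreover, $\gamma(n,1)=1/2$ for $n\ge2$, and $\gamma(n,2)=\sqrt2-3/4$ for $n\ge3$.
\end{theorem}

The upper bounds come from explicit templates in which $c_{i,i+1}$ is small along
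a path of $r+1$ positions. Such a path does not fit into one group. For the lower
bounds, we consider the graph of position pairs with small $c_{ij}$. We prove
inequalities for random bits which show that this graph has no vertex of degree
three and no long path. Its components can then serve as the groups.

The programs in Theorem~\ref{thm:lower} list their solutions, so they are large
when $N$ is large. For time-bounded methods, a standard cryptographic assumption
removes this feature. By \emph{subexponentially secure pseudorandom functions} we
mean polynomial-time computable functions $F_K:\{0,1\}^\ell\to\{0,1\}$, with keys
$K\in\{0,1\}^\ell$, that have the following property. For some $c>0$ and all large
$\ell$, no oracle circuit of size $2^{\ell^c}$ distinguishes $F_K$, for random $K$,
from a random function with advantage $2^{-\ell^c}$.

\begin{proposition}\label{prop:succinct}
Suppose that subexponentially secure pseudorandom functions exist. Consider
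methods that run in time $2^{O(m)}$, including the time to write their calls as
explicit lists. For every such method and all sufficiently large $m$, the bound of
Theorem~\ref{thm:lower} holds on programs of size polynomial in $m$.
\end{proposition}

The gain from a second copy depends both on seeking diverse solutions and on the
geometry of Hamming distance.

\begin{proposition}\label{prop:other}
Let $1\le r<n$. The conclusion of Theorem~\ref{thm:lower} also holds for
\begin{itemize}
\item[(a)] $r$-copy methods that, with probability at least $2/3$, return $n$
solutions at pairwise Hamming distance at most $m/4$ or correctly report that no
$n$ solutions have pairwise distance at most $2$;
\item[(b)] $r$-copy methods with any guarantee $\gamma>1/2$, when Hamming distance
is replaced by a suitable polynomial-time computable metric.
\end{itemize}
\end{proposition}

\paragraph{Discussion}
Within the black-box model, the choice between enumeration and full reformulation
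cannot be avoided. Restarts, randomization and exchanging up to $n-1$ solutions at
a time are all covered by Theorem~\ref{thm:lower}. These results do not restrict
methods that inspect the rules of a program and exploit their structure. Also,
Theorem~\ref{thm:upper} serves to locate the threshold. Its number of calls is a
large constant, and we make no claim about its practical performance.

\section{Computing Diverse Solutions with $r$ Copies}\label{sec:method}

The method maintains a fractional guess $\mu=(\mu_1,\dots,\mu_n)$ at a diverse
tuple. It reads $\mu$ as a template and tries to realize a good selection, using one
call per group. If a call fails, one of a few explicit corrections moves $\mu$
closer to an actual diverse tuple.

Extend Hamming distance to $u,v\in[0,1]^m$ by
$h(u,v)=\sum_a(u_a+v_a-2u_av_a)$. Let $\tau=1/\lceil6/\delta\rceil$. For
$b_1,\dots,b_n\in\{0,1\}^m$ and $t_1,\dots,t_n\in\{0,\dots,1/\tau-1\}$, let $K(b,t)$
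be the set of all $\mu\in([0,1]^m)^n$ such that
\begin{itemize}
\item $\mu$ is the mean of a random tuple $(X_1,\dots,X_n)$ of vectors in
$\{0,1\}^m$ with $\E\,h(X_i,X_j)\ge k$ for all $i\ne j$, and
\item $t_i\tau k\le h(\mu_i,b_i)\le(t_i+1)\tau k$ for all $i$.
\end{itemize}
The $X_i$ need not be solutions. The conditions are linear in the distributions of
the $m$ coordinates of the tuple. So $K(b,t)$ is a polytope, described by a linear
program with $m2^n$ variables.

\paragraph{Main procedure}
\begin{enumerate}
\item Starting from $B=\emptyset$, repeatedly add a solution at distance at least
$k$ from all members of $B$, while there is one. If $|B|$ reaches $n$, return $B$.
\item For every $b\in B^n$ and every $t$ with $K=K(b,t)\ne\emptyset$, choose
$\mu\in K$ and run \textsc{search}$(\mu,0)$.
\item If nothing has been returned, return ``fail''.
\end{enumerate}

\paragraph{Procedure \textsc{search}$(\mu,\mathit{depth})$}
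\begin{enumerate}
\item Choose an $r$-selection that maximizes the minimum of $h(\mu_i,\mu_j)$ over
its pairs $(i,g),(j,g')$ with $g\ne g'$. Set $Z=\{\mu_1,\dots,\mu_n\}$.
\item Process its groups in turn. For group $g$, ask in one call for solutions
$y_{i,g}$, one for each pair $(i,g)$ of the group, that are at pairwise distance at
least $k$ and satisfy
\begin{equation}\label{eq:call}
h(y_{i,g},z)\ \ge\ \min\{h(\mu_i,z),k\}-3\tau k\qquad\text{for all }z\in Z.
\end{equation}
If the answer is ``none'', go to Step~4. Otherwise add these solutions to $Z$.
\item Return the $n$ solutions found, and stop the whole method.
\item If $\mathit{depth}<4n/\tau^2$, do the following for every $i\in[n]$ and
$z\in Z$. Add $\frac\tau2(z-b_i)$ to the $i$th component of a copy of $\mu$, let
$\mu'$ be the Euclidean projection of the result onto $K$, and run
\textsc{search}$(\mu',\mathit{depth}+1)$.
\end{enumerate}

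The method does not need to know the value of $\gamma(n,r)$.

\section{Computing Diverse Phylogenies and Plans}\label{sec:applications}

We now turn to two measures used in the experiments of \citet{eiter13}. For rooted
binary trees on the same $l$ leaves, the \emph{nodal distance} is the sum, over
unordered pairs of leaves, of the absolute difference between their path lengths in
the two trees. For plans of length at most $l$, the \emph{action-based distance}
counts the time steps at which the plans have different actions or only one of them
has an action. We let a program describe an arbitrary set of trees or plans, and
define calls as before.

\begin{proposition}\label{prop:applications}
Let $1\le r<n$. For both measures, guarantee $\gamma(n,r)-\delta$ is attainable with
$n^{O(n/\delta^2)}$ $r$-copy calls for every $0<\delta<1/2$. Every fixed guarantee
above $\gamma(n,r)$ requires $2^{\Omega(l)}$ such calls in the worst case.
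\end{proposition}

For instance, suppose that a linguist wants three diverse phylogenies. By solving
for two trees at a time, a constant number of calls secures $66\%$ of any attainable
target distance. Securing $67\%$ in this way can take exponentially many calls.

\section{Related Work}\label{sec:related}

\paragraph{Related Work in ASP and Constraint Programming}
Reformulation and greedy methods for constraint problems are due to
\citet{hebrard05}, whose work inspired the methods of \citet{eiter13}.
\citet{romero16} extend complete and incomplete methods to programs with
preferences. \citet{boehl22} strengthen iteration by trading collected answer sets
for new ones. Our results bound the worst-case guarantee of any such exchange
strategy that treats the program as a black box and computes fewer than $n$
solutions at a time.

\paragraph{Related Work in Approximation}
Greedy insertion has guarantee $1/2$ in every metric \citep{gonzalez85,ravi94}, and
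improving on it in general metrics is NP-hard when $n$ is part of the input
\citep{ravi94}. \citet{austrin25} and \citet{goswami26} implement it with
approximate farthest-point oracles, obtaining max-min guarantees of at most $1/2$.
They are concerned with total running time, whereas we count calls to an exact
solver. We claim no novelty for the value $1/2$ at $r=1$. The corresponding hard
instance, a family of antipodal pairs, is essentially that of the streaming lower
bound for diameter by \citet{agarwal15}. We know of no earlier determination of the
threshold for any $2\le r<n$.

\paragraph{Related Work on Oracle Methods}
\citet{kumabe25} and \citet{ashok26} find diverse solutions exactly, using oracles
that return one solution. Their numbers of calls depend on $n$ and also on $k$ or on
the number of true atoms in a solution. This is consistent with
Theorem~\ref{thm:lower}, whose instances have $k=\Theta(m)$. The first step of our
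method resembles Kumabe's clustering step, and its alternation of greedy attempts
and branching resembles the algorithm of Ashok et al. Our measure of progress is the
one used for the perceptron \citep{novikoff62}. A linear program over labelled tuples
is also used by \citet{bruchhold26} for diverse schedules.

\paragraph{Related Proof Techniques}
Identifying an approximation threshold with the worst value of a finite gap
instance follows the pattern of \citet{raghavendra08} and, for oracle problems,
\citet{vondrak13}. Lemma~\ref{lem:hide} is an elementary relative of the separations
between DNF formulas of successive widths in \citet{segerlind04}. The existence of
reductions between nodal and Hamming distance was noted by \citet{eiter13}; we use
reductions that preserve ratios exactly.

\section{Conclusion}\label{sec:conclusion}

For fixed $n$, we have characterized the Hamming diversity that a black-box method
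can guarantee with $r<n$ copies of a program and subexponentially many calls. The
threshold is $1/2$ for one copy and $\sqrt2-3/4$ for two. It tends to
$\sqrt{37/3}-17/6$ and never exceeds that value. Only the $n$th copy gives
completeness.

Two questions remain open. We have not found closed forms for $\gamma(n,r)$ when
$r\ge3$, although Theorem~\ref{thm:values} confines these numbers to an interval of
length less than $0.015$. We also do not know whether two copies can guarantee a
constant above $1/2$ with a number of calls polynomial in $n$ and $m$.

\appendix

\section{Proofs of Theorems}\label{sec:proofs}

\subsection{Lower Bounds on the Number of Calls}

\begin{lemma}\label{lem:hide}
Let $p_{i,g}$, for $i\in[n]$ and $g\in[N]$, be distinct vectors. Choose $r$-subsets
$R_1,\dots,R_N$ of $[n]$ and an index $g^*\in[N]$ uniformly and independently. Put
\[
S_0=\{p_{i,g}: g\in[N],\ i\in R_g\},\qquad S_1=S_0\cup\{p_{i,g^*}:i\in[n]\}.
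\]
Run an $r$-copy method that makes at most $q$ calls on the solution sets $S_0$ and
$S_1$, with the same coins. The two runs are identical with probability at least
$1-qr\binom nr/N$.
\end{lemma}

\begin{proof}
Fix the coins. Call $\{p_{i,g}:i\in[n]\}$ the $g$th \emph{cluster}. To \emph{open} it
means to reveal $R_g$. We answer each call on $S_0$ by scanning its tuples in order.
We skip a tuple if one of its entries belongs to no cluster, or belongs to an open
cluster but not to $S_0$. Otherwise we \emph{test} the tuple: we open the at most $r$
unopened clusters that it meets, and return it if all its entries lie in $S_0$.

Condition on everything revealed before a test. The test succeeds if at most $r$
specified vectors from unopened clusters all lie in $S_0$. Given that $j$ of them
do, the next one does with probability $(r-j')/(n-j')$ for some $j'\le j$. This is
at least $(r-j)/(n-j)$. So the test succeeds with probability at least
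$\prod_{j=0}^{r-1}\frac{r-j}{n-j}=1/\binom nr$.

Each call therefore makes at most $\binom nr$ tests in expectation, and the whole
run opens at most $qr\binom nr$ clusters in expectation. Since $g^*$ is independent
of this run, cluster $g^*$ is opened with probability at most $qr\binom nr/N$. If it
is not opened, every skip and every test has the same outcome for $S_1$, and the two
runs are identical.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose a template $T$ and $0<\delta<1$ with $v_r(T)+\delta<\gamma(1-\delta)$. Let $W$
be the total weight of its columns, and let $u=m/(2W)$. Assign $\lfloor w_au\rfloor$
of the $m$ coordinates to column $a$. For each such coordinate and each $g\in[N]$,
draw an independent sample of $X^a$. Its $i$th bit is that coordinate of $p_{i,g}$.

At least $m/2$ coordinates remain. Use $\lceil\log_2n\rceil+\lceil\log_2N\rceil$ of
them to write $(i,g)$ in binary, so that the vectors are distinct. Set the others to
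zero.

On the sampled coordinates, the distance between $p_{i,g}$ and $p_{j,g'}$ is a sum
of at most $m$ independent bits. Its mean is $u$ times the $T$-distance of $(i,g)$
and $(j,g')$, up to a constant rounding error. By Hoeffding's inequality
\citep{hoeffding63}, such a sum deviates from its mean by $s$ or more with
probability at most $2e^{-2s^2/m}$. Take $s=\delta u/2$. Choose $\alpha\le1/4$ so
small that $\alpha m\le\delta u/4$ and a union bound over $(nN)^2$ pairs is $o(1)$.
Then, with probability $1-o(1)$, every distance between two full vectors is within
$\delta u$ of $u$ times the $T$-distance. Call the vectors \emph{good} in this case.

Fix good vectors, let $k=\lceil(1-\delta)u\rceil$, and form $S_0,S_1$ as in
Lemma~\ref{lem:hide}. Both sets have at most $rN+n$ elements. Distances are
integers, so each cluster is $k$-diverse, and ``fail'' is incorrect for $S_1$. Any
$n$ elements of $S_0$ correspond to an $r$-selection. Two of them are therefore at
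distance at most $(v_r(T)+\delta)u<\gamma k$, and only ``fail'' is correct for $S_0$.

Suppose that the method makes at most $N/(4r\binom nr)$ calls on all these inputs.
By Lemma~\ref{lem:hide}, its two runs agree with probability at least $3/4$. If a
fair coin selects $S_0$ or $S_1$, the method errs with probability at least $3/8$.
It thus errs with probability above $1/3$ on some fixed input, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:succinct}]
Stop the method when it exceeds $N/(4r\binom nr)$ calls or its time bound. Consider
the whole experiment of the preceding proof, including the sampling of the vectors.
The event that the vectors are good and the method errs has probability at least
$3/8-o(1)$.

Generate each column sample and each $R_g$ from its own block of $m$ random bits.
This changes the distribution by $O(mN2^{-m})=o(1)$ in total variation. A randomized
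circuit of size $2^{O(m)}$ can run the experiment and recognize the event. Now read
the blocks from disjoint sets of inputs to $F_K$, with key length
$\lceil m^{2/c}\rceil$, where we may assume $c\le1$. By pseudorandomness the event
still has probability at least $3/8-o(1)$. Hence the method errs with probability
above $1/3$ for some fixed $K$, $g^*$ and choice between $S_0$ and $S_1$.

This solution set has a program of polynomial size. The program guesses $(i,g)$ and
computes $p_{i,g}$ and $R_g$ by stratified rules that simulate a circuit for $F_K$.
It then requires $i\in R_g$, or, in the case of $S_1$, that $i\in R_g$ or $g=g^*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:other}]
For small $\alpha$ and large $m$, Hoeffding's inequality gives $N$ words of length
$m-n$ at pairwise distance above $m/4$. Let $p_{i,g}$ be the $g$th word followed by
the $i$th unit vector of length $n$. In Lemma~\ref{lem:hide}, the set $S_1$ contains
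a whole cluster, whereas any $n$ elements of $S_0$ meet two clusters.

For (a), distances are $2$ within a cluster and above $m/4$ between clusters. For
(b), give distinct vectors distance $2$ if they agree on their first $m-n$
coordinates, and distance $1$ otherwise. This is a metric, and we take $k=2$. In
both cases no answer is correct for both $S_0$ and $S_1$. We conclude as in the
proof of Theorem~\ref{thm:lower}.
\end{proof}

\subsection{Correctness of the Method}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $\gamma=\gamma(n,r)$. Theorem~\ref{thm:values}, which is proved independently
below, gives $1/2\le\gamma<1$.

\emph{Soundness.} Let $\mu\in K$. The coordinates of a random tuple witnessing this,
each with weight $1/k$, form a template with $c_{ij}=h(\mu_i,\mu_j)/k$. So the
selection chosen by \textsc{search} has $h(\mu_i,\mu_j)\ge\gamma k$ for pairs in
different groups.

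Suppose all calls succeed. Solutions from the same group are at distance at least
$k$. If the group of $(i,g)$ is processed before that of $(j,g')$, two applications
of \eqref{eq:call} give
\[
h(y_{i,g},\mu_j)\ge(\gamma-3\tau)k,\qquad
h(y_{j,g'},y_{i,g})\ge(\gamma-6\tau)k\ge(\gamma-\delta)k>0 .
\]

\emph{Success.} Let $o=(o_1,\dots,o_n)$ be a $k$-diverse tuple of solutions, and
suppose that $|B|<n$. Each $o_i$ is at distance less than $k$ from some $b_i\in B$.
Hence $o\in K=K(b,t)$ for some $t$. Every $\mu\in K$ satisfies
\[
\|o-\mu\|_2^2\le\sum_i\bigl(\|o_i-b_i\|_1+\|b_i-\mu_i\|_1\bigr)\le2nk .
\]

Suppose a call in \textsc{search}$(\mu,\cdot)$ answers ``none''. The positions in a
group are distinct, so the choice $y_{i,g}=o_i$ meets the pairwise constraints. It
must violate \eqref{eq:call}. Thus, for some $i$ and $z\in Z$,
\[
h(o_i,z)<k\qquad\text{and}\qquad
\langle\mu_i-o_i,\mathbf 1-2z\rangle=h(\mu_i,z)-h(o_i,z)>3\tau k .
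\]
Since $\mu,o\in K$, we also have
$\langle\mu_i-o_i,\mathbf 1-2b_i\rangle\le\tau k$. Subtracting gives
$\langle o_i-\mu_i,z-b_i\rangle>\tau k$. Furthermore,
$\|z-b_i\|_2^2\le\|z-o_i\|_1+\|o_i-b_i\|_1\le2k$.

Projection onto $K$ does not increase the distance to $o$. The branch for this $i$
and $z$ therefore has
\[
\|o-\mu'\|_2^2<\|o-\mu\|_2^2-\tau^2k+\frac{\tau^2}{4}\cdot2k
=\|o-\mu\|_2^2-\frac{\tau^2k}{2}.
\]
This cannot happen $4n/\tau^2$ times in succession, so the method returns a set.

\emph{Cost.} There are at most $(n/\tau)^n$ choices of $(b,t)$. Each search tree has
depth at most $4n/\tau^2$ and branching at most $2n^2$, and makes at most $n$ calls
per node. This gives $n^{O(n/\delta^2)}$ calls. The constraints \eqref{eq:call} are
linear in $y_{i,g}$. Each projection is a rational convex quadratic program, and such
programs can be solved exactly in polynomial time \citep{kozlov80}. For fixed $n$
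and $\delta$ there are constantly many of them, each with $O(m)$ variables. We may
assume $k\le m$, so the running time is polynomial in $m$.
\end{proof}

\subsection{Inequalities for Random Bits}

In this subsection the $X_i$ are jointly distributed bits, and $d_{ij}$ and $c_{ij}$
refer to this single column with weight $1$. Put $s_i=1-2X_i$ and $z_i=\E s_i$, so
that
\[
d_{ij}=\frac{1-\E s_is_j}{2},\qquad c_{ij}=\frac{1-z_iz_j}{2}.
\]
All three lemmas below are linear in $c$ and $d$. They therefore extend to weighted
sums of columns. We write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$.

\begin{lemma}\label{lem:three}
$\frac12(c_{12}+c_{23})\ge\frac14(d_{12}+d_{23})+(\sqrt2-\frac54)d_{13}$.
\end{lemma}

\begin{proof}
Let $\lambda=\sqrt2-5/4<1/4$. Complementing all bits if necessary, assume that
$q=\E X_2\le1/2$. With $U=X_1+X_3$, the left side minus the right side is the
expectation of
\[
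X_2+\bigl(\tfrac12-q\bigr)U-\tfrac14\bigl(|X_1-X_2|+|X_3-X_2|\bigr)
-\lambda\mathbf 1[U=1].
\]
If $X_2=1$, this equals $\frac12+(\frac34-q)U-\lambda\mathbf 1[U=1]\ge\frac12$. If
$X_2=0$, it is one of $0$, $\frac14-q-\lambda$ and $\frac12-2q$. So the expectation is
at least the minimum of
\[
\frac q2,\qquad
\frac q2+(1-q)\Bigl(\frac14-q-\lambda\Bigr)=\Bigl(q-1+\frac1{\sqrt2}\Bigr)^2,\qquad
\frac q2+(1-q)\Bigl(\frac12-2q\Bigr)=2\Bigl(q-\frac12\Bigr)^2 .
\]
All three are nonnegative.
\end{proof}

\begin{lemma}\label{lem:star}
For bits $X_0,\dots,X_3$, let $\bar c$ and $\bar d$ be the averages of $c_{0i}$ and
$d_{0i}$ over $i\in[3]$. Let $\bar e$ be the average of $d_{12},d_{13},d_{23}$. Then
$\bar c\ge\frac{35}{36}(\frac12\bar d+\frac15\bar e)$.
\end{lemma}

\begin{proof}
Put $R=\bar d/2+\bar e/5$ and $V=s_1+s_2+s_3$. Then $\E s_0V=3-6\bar d$ and
$\E V^2=9-12\bar e$. Hence
\[
z_0\,\E V\le\tfrac1{10}\bigl(\tfrac52z_0+\E V\bigr)^2
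\le\tfrac1{10}\E\bigl(\tfrac52s_0+V\bigr)^2=\tfrac{121}{40}-6R .
\]
It follows that $\bar c=\frac12-\frac16z_0\E V\ge R-\frac1{240}$. This proves the
claim when $R\ge3/20$.

For any two bits with joint probabilities $p_{00},p_{01},p_{10},p_{11}$, we have
$c=d+2(p_{00}p_{11}-p_{01}p_{10})\ge d-d^2/2$. Apply this to $X_0$ and $X_I$, with
$I\in[3]$ uniform and independent. It gives $\bar c\ge\bar d-\bar d^2/2$. The triangle
inequality gives $\bar e\le2\bar d$, so $\bar d\ge10R/9$. If $R<3/20$, then
$10R/9<1/6$. Since $t-t^2/2$ increases on $[0,1]$, we obtain
$\bar c\ge\frac{10R}{9}\cdot\frac{11}{12}\ge R$.
\end{proof}

From now on, $\eps$ denotes the constant $12\gamma_*-8=\sqrt{1776}-42$. It satisfies
\[
\eps^2+84\eps=12,\qquad 0<\eps<\tfrac17 .
\]

\begin{lemma}\label{lem:cycle}
Let $(X_i)_{i\in\mathbb Z}$ be a periodic sequence of jointly distributed bits. With
sums taken over one period,
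\[
12\sum_ic_{i,i+1}\ \ge\
\sum_i\bigl((6-\eps)d_{i,i+1}+(2+\eps)d_{i,i+2}+\eps\,d_{i,i+3}\bigr).
\]
\end{lemma}

\begin{proof}
We reduce the claim to an inequality about the means $z_i$, and then split that
inequality into local ones.

\medskip\noindent\emph{Reduction to the means.}
The claim is equivalent to
\[
12\sum_iz_iz_{i+1}\le
\sum_i\E\bigl[4-\eps+(6-\eps)s_is_{i+1}+(2+\eps)s_is_{i+2}+\eps s_is_{i+3}\bigr].
\]
Let $W_{\ell,i}=s_i+\dots+s_{i+\ell-1}$. Expanding the squares shows that the right
side equals
\[
\sum_i\E\Bigl[(1-\eps)W_{2,i}^2+\bigl(1-\tfrac\eps2\bigr)(W_{3,i}^2-1)
+\tfrac\eps2W_{4,i}^2\Bigr].
\]
For sums of two, three and four signs, respectively,
\[
W^2=2|W|,\qquad W^2-1=4(|W|-1)_+,\qquad W^2=2|W|+4(|W|-2)_+ .
\]
These right sides are convex in $W$, so Jensen's inequality applies. Put
\[
A_i=z_{i-1}+z_i+z_{i+1},\qquad B_i=A_i+z_{i+2},\qquad b_i=(|A_i|-1)_+ .
\]
It now suffices to prove
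\begin{equation}\label{eq:means}
\sum_i\Bigl[(2-2\eps)|z_i+z_{i+1}|+(4-2\eps)b_i+\eps|B_i|+2\eps(|B_i|-2)_+
-12z_iz_{i+1}\Bigr]\ge0 .
\end{equation}
The left side is $\sum_if_i-\eps\sum_i(G_i+L_i^++L_i^-)$, where
\begin{align*}
f_i&=|z_{i-1}+z_i|+|z_i+z_{i+1}|+4b_i-6z_i(z_{i-1}+z_{i+1}),\\
G_i&=|z_{i-1}+z_i|+|z_{i+1}+z_{i+2}|-|B_i|,\\
L_i^+&=b_i-(|B_i|-2)_+,\qquad L_i^-=b_i-(|B_{i-1}|-2)_+ .
\end{align*}

\medskip\noindent\emph{Local accounting.}
Give each index $i$ the initial balance $f_i$. We let the indices pay for the terms
$\eps G$ and $\eps L^\pm$, make transfers between neighbours, and show that every
final balance is nonnegative.

Choose signs $\sigma_i$ with $\sigma_iz_i=|z_i|$. Two neighbouring indices are
\emph{aligned} if their signs agree, and \emph{opposed} otherwise. Index $i$ is
\emph{heavy} if $|z_i|>2/3$ and $\sigma_iA_i>1$. At index $i$, write
\[
u=\sigma_iz_{i-1},\qquad x=|z_i|,\qquad v=\sigma_iz_{i+1}.
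\]
Thus $u\ge0$ if $i-1$ is aligned with $i$, and $u\le0$ if it is opposed; likewise
for $v$. Define
\[
\Phi(t)=\max\Bigl\{(1-\eps)t,\ \frac{2-t}{3}-\eps\Bigr\}=(1-\eps)t+\Psi(t),
\qquad \Psi(t)=\Bigl(\frac23-\eps-\Bigl(\frac43-\eps\Bigr)t\Bigr)_+ .
\]
Rules 1, 3 and 4 below are also applied with left and right exchanged.

\begin{enumerate}
\item Towards $\eps G_i$, index $i$ pays $2\eps(u+x)_-$ if $i+1$ is aligned with it,
and $\eps|u+x|$ otherwise. Together with the mirror payment of $i+1$, this covers
$\eps G_i$. Indeed, $|U|+|V|-|U+V|$ is at most $2U_-+2V_-$, and also at most
$|U|+|V|$.

\item If $i$ is not heavy, it pays $2\eps b_i$. This covers $\eps(L_i^++L_i^-)$.

\item If $j=i-1$ is heavy, then $i$ pays $\eps L_j^+$. Here $b_j=\sigma_jA_j-1$.
Therefore $L_j^+\le1-\sigma_jz_{i+1}$ and $L_j^+\le b_j\le\sigma_j(z_j+z_i)$. If $j$ is
aligned with $i$, then $u>2/3$ and the payment is at most $\eps\min\{1-v,u+x\}$. If
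$j$ is opposed, the payment is at most $\eps(u+x)_-$.

\item From $i-1$, index $i$ receives $\Phi(u)-\Phi(x)$ if they are aligned, and
$(1-3\eps)(x+u)$ otherwise. Each amount changes sign when the two indices are
exchanged, so these transfers sum to zero.
\end{enumerate}

Let $H$ be the final balance of $i$. Inequality \eqref{eq:means} follows once we show
$H\ge0$.

\medskip\noindent\emph{Case 1: both neighbours are aligned.}
Put $s=u+v\in[0,2]$ and $\iota=\mathbf 1[x\le2/3]$. Rule~1 costs nothing. Rule~2 costs
at most $2\eps\iota b_i$, since here a non-heavy index with $x>2/3$ has $b_i=0$.

Consider $\Phi(u)+\Phi(v)$ minus the payments under Rule~3. This is at least
$(1-\eps)s-\eps(2-s)=s-2\eps$. It is also at least $(4-s)/3-2\eps$, because each
payment is at most $\eps$, and $\Phi(t)\ge(2-t)/3$ for $t>2/3$. Hence $H\ge J(s)$,
where
\[
J(s)=(1-6x)s+2x+(4-2\eps\iota)(x+s-1)_++\max\Bigl\{s,\frac{4-s}{3}\Bigr\}
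-2\eps-2\Phi(x).
\]
The function $J$ is piecewise linear, so we need only check $s\in\{0,1-x,1,2\}$.
\begin{itemize}
\item $J(0)=2x+\frac43-2\eps-2\Phi(x)\ge0$, since $\Phi(x)\le x+\frac23-\eps$.
\item $J(1-x)=6x^2-\frac{14}3x+2-2\eps-2\Phi(x)$. According to the branch of $\Phi$,
this is $6(x-\frac13)^2$ or $6x^2-(\frac{20}3-2\eps)x+2-2\eps$. The latter has
discriminant $4\eps^2+\frac{64}3\eps-\frac{32}9<0$.
\item $J(1)=2(1-\eps-\eps\iota x-\Phi(x))\ge0$. For $\iota=0$, use $\Phi(x)\le1-\eps$.
For $\iota=1$, use $\Phi(x)+\eps x\le\frac23$.
\item $J(2)=J(1)+6-6x-2\eps\iota\ge J(1)$.
\end{itemize}

\medskip\noindent\emph{Case 2: exactly one neighbour is aligned.}
By symmetry, let it be $i-1$, so that $u\ge0\ge v$. Put $y=x+v\le x$ and
$M=u+y_+\in[u,2]$. Then $b_i=(M-1)_+$. The payments total at most
\[
\eps\bigl(u+x+3y_-+2b_i+\mathbf 1[u>\tfrac23](1+x-y_+)\bigr).
\]
The initial balance and the transfers total
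\[
u+x+|y|+4b_i+6x^2-6x(u+y)+\Phi(u)-\Phi(x)+(1-3\eps)y .
\]
Now use $|y|+(1-3\eps)y-3\eps y_-=(2-3\eps)y_+$ and $u+y\le M$. With
$\rho=2-2\eps-6x$, we obtain
\begin{equation}\label{eq:mixed}
H\ge6x^2+\rho M+(4-2\eps)(M-1)_++\Psi(u)-\Psi(x)
-\eps\bigl(x+\mathbf 1[u>\tfrac23]\bigr).
\end{equation}

Suppose first that $\rho\le0$. Then $\rho M\ge\rho+\rho(M-1)_+$, so
\[
H\ge Q(x)-\Psi(x)+(6-4\eps-6x)(M-1)_+,
\]
where
\[
Q(x)=6x^2-(6+\eps)x+2-3\eps=6\Bigl(x-\frac{6+\eps}{12}\Bigr)^2 .
\]
The last identity is where $\eps^2+84\eps=12$ is used. If $\Psi(x)>0$, then
\[
Q(x)-\Psi(x)=6x^2-\bigl(\tfrac{14}3+2\eps\bigr)x+\tfrac43-2\eps
\ge6x^2-5x+\tfrac{22}{21}>0 .
\]
So $Q(x)\ge\Psi(x)$ in all cases. For $x\le9/10$ we have $6-4\eps-6x\ge0$, and hence
$H\ge0$. For $x>9/10$ we have $\Psi(x)=0$, and $H\ge6(0.38)^2-4\eps>0$.

Suppose now that $\rho>0$. Then $x<1/3$ and $\rho M\ge\rho u$. Note that $\Psi$ is
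linear and positive on $[0,2/5]$. If $u>2/3$, then \eqref{eq:mixed} gives
\[
H\ge6x^2-\bigl(\tfrac83+2\eps\bigr)x+\tfrac23-\tfrac43\eps
\ge6x^2-3x+\tfrac{10}{21}>0 .
\]
If $u\le2/3$, use $\rho u+\Psi(u)\ge\min\{\Psi(0),2\rho/5\}$. Then \eqref{eq:mixed}
gives either $H\ge6x^2+(\frac43-2\eps)x\ge0$ or
\[
H\ge6x^2-\bigl(\tfrac{16}{15}+2\eps\bigr)x+\tfrac2{15}+\tfrac\eps5
\ge6x^2-\tfrac32x+\tfrac2{15}>0 .
\]
Each of the three quadratics with numerical coefficients has negative discriminant.

\medskip\noindent\emph{Case 3: both neighbours are opposed.}
Here $-6x(u+v)\ge0$ and $(4-2\eps)b_i\ge0$. The remaining terms are at least the sum,
over $y=x+u$ and $y=x+v$, of
\[
|y|+(1-3\eps)y-\eps|y|-\eps y_-=(2-4\eps)y_++\eps y_-\ge0 .
\]
So $H\ge0$ in this case too.
\end{proof}

\subsection{The Values of the Threshold}

\begin{proof}[Proof of Theorem~\ref{thm:values}]
\emph{Upper bounds.} Suppose a template has $c_{ii}\le\theta$ for all $i\in[n]$, and
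$c_{i,i+1}\le\theta$ for all $i\in[r]$. We claim that $v_r(T)\le\theta$. If a selection
repeats a position $i$, the two labels differ, and its value is at most $c_{ii}$.
Otherwise it uses every position once. Positions $1,\dots,r+1$ cannot all have the
same label, so its value is at most $c_{i,i+1}$ for some $i\in[r]$. This proves the
claim.

We can add a position to a template by setting it to $0$ in the old columns and
adding a deterministic column of weight $1$ that is $1$ only there. The new position
has $c_{ii}=0$, and the old values are unchanged. Examples~\ref{ex:one}
and~\ref{ex:two} thus give $\gamma(n,1)\le1/2$ and $\gamma(n,2)\le\sqrt2-3/4$.

For general $r<n$, let $t=2-\sqrt{37/12}=0.244\ldots$ and take the following columns.
\begin{itemize}
\item[(A)] With weight $1-2t$, the indicator of a uniformly random residue class
modulo $2$.
\item[(B)] With weight $3-3t$, the indicator of a uniformly random residue class
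modulo $3$.
\item[(C)] For each $j=0,\dots,n$, a column of weight $1$ with $X_i=0$ for $i<j$ and
$X_i=1$ for $i>j+1$. The pair $X_jX_{j+1}$ is $10$ with probability $t$, and $01$
otherwise. Positions outside $[n]$ are discarded.
\end{itemize}
Their weighted contributions are as follows.
\[
\begin{array}{c|cccccc}
 & d_{i,i+1} & d_{i,i+2} & d_{i,i+3} & d_{i,i+\ell}\ (\ell\ge4) & c_{i,i+1} & c_{ii}\\ \hline
\text{(A)} & 1-2t & 0 & 1-2t & \ge0 & \frac12-t & \frac12-t\\[2pt]
\text{(B)} & 2-2t & 2-2t & 0 & \ge0 & \frac43(1-t) & \frac43(1-t)\\[2pt]
\text{(C)} & 1+2t & 2 & 3 & \ell & 1+2t^2 & 4t(1-t)
\end{array}
\]
To check row (C), consider first adjacent positions. The columns $j=i-1,i,i+1$
contribute $t,1,t$ to $d_{i,i+1}$, and $t,\ t^2+(1-t)^2,\ t$ to $c_{i,i+1}$. For
$\ell\ge2$, the columns $j=i-1,i$ together contribute $1$ to $d_{i,i+\ell}$, as do
$j=i+\ell-1,i+\ell$. Each of the $\ell-2$ columns between them contributes $1$. The
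columns $j=i-1,i$ each contribute $2t(1-t)$ to $c_{ii}$.

Thus $d_{ij}\ge4-2t$ for all $i\ne j$. Dividing the weights by $4-2t$ yields a
template in which every $c_{ii}$ and every $c_{i,i+1}$ is at most
\[
\frac{\frac{17}6-\frac73t+2t^2}{4-2t}=(2-t)+\frac{37}{12(2-t)}-\frac{17}6=\gamma_* .
\]

\emph{Lower bounds.} Given a template $T$ and $\theta\le1$, let $\Gamma$ be the graph
on $[n]$ that joins distinct $i,j$ when $c_{ij}<\theta$. Suppose that every component
of $\Gamma$ has at most $r$ vertices. Using each position once, labelled by its
component, gives an $r$-selection of value at least $\theta$. So it suffices to bound
the sizes of the components.

For $r=2$, take $\theta=\sqrt2-3/4$. By Lemma~\ref{lem:three}, the average of $c$ over
any path with two edges is at least $\frac12+\sqrt2-\frac54=\theta$. Hence $\Gamma$
contains no such path, and its components have at most two vertices.

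For general $r$, take $\theta=\gamma_*-(\gamma_*-1/2)/r$. By Lemma~\ref{lem:star}, the
average of $c$ over three edges at one vertex is at least
$\frac{35}{36}\cdot\frac7{10}=\frac{49}{72}>\gamma_*$. So $\Gamma$ has maximum degree at
most two. A component with more than $r$ vertices would therefore contain a path with
$r$ edges.

Walk along this path and back, repeatedly. This gives a sequence of positions with
period $2r$. Entries one or three steps apart are distinct, by parity. Entries two
steps apart are distinct except at the two turns of each period. Applying
Lemma~\ref{lem:cycle} to each column along this sequence, we get
\[
24r\theta>2r(6-\eps)+(2r-2)(2+\eps)+2r\eps
=24r\gamma_*-24\bigl(\gamma_*-\tfrac12\bigr)=24r\theta ,
\]
a contradiction. Thus $\gamma(n,r)\ge\theta$. For $r=1$ this reads
$\gamma(n,1)\ge1/2$.
\end{proof}

\subsection{Phylogenies and Plans}

\begin{proof}[Proof of Proposition~\ref{prop:applications}]
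A map that multiplies all distances by the same positive integer preserves
guarantees. Calls on its image are simulated by deleting the tuples that leave the
image and taking preimages of the others. It therefore suffices to give such maps
into and out of Hamming space.

For the upper bounds, encode a tree by writing the path length of each pair of leaves
in unary, in a block of $l$ bits. Hamming distance then equals nodal distance. Pad a
plan to length $l$ with a dummy action, and encode each action by a unit vector.
Hamming distance is then twice the action-based distance. Now apply
Theorem~\ref{thm:upper}.

For the lower bounds, a vector of $l$ bits is a plan over two actions, with the same
distances. For phylogenies, let $m=\lfloor l/4\rfloor$ and fix a rooted binary tree
with $l-3m$ leaves. Given $p\in\{0,1\}^m$, replace its $i$th leaf, for each
$i\in[m]$, by
\[
((a_i,b_i),(c_i,d_i))\ \text{ if }p_i=0,\qquad ((a_i,c_i),(b_i,d_i))\ \text{ if }p_i=1 .
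\]
All four leaves lie at depth two in either subtree. Changing $p_i$ therefore affects
only pairs within that subtree, and it changes four path lengths by $2$ each. So
nodal distance is eight times Hamming distance. Now apply Theorem~\ref{thm:lower}.
\end{proof}

\end{document}
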